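# Universal $(\beta,\varpi)$-stability of cross-validation on dependent data and the choice of the number of folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On independent data, $K$-fold cross-validation estimates the average risk of the fitted models whatever the learning algorithm is. We determine when this remains true for a stationary time series. For every ergodic series, the worst-case error over algorithms and numbers of folds converges, as the folds grow, to the probability that an observation is confined to a null set by the other observations. For shuffled folds, mixing is therefore neither necessary nor sufficient. For $\beta$-mixing series and fixed $K$, shuffled cross-validation is valid for all algorithms if and only if the finite-dimensional laws have densities with respect to the product of their marginals. We then let the law change with the sample size $n$, as it does in high dimensions. Under uniform $\beta$-mixing, validity for all permutation-invariant algorithms holds if and only if every $k$-point density is $o(n^{k-1})$ in probability. For $d$ independent Gaussian ARMA coordinates with information rate $h$, the threshold is $\log n\sim dh$.

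## 1. Introduction

Xu, Hong and Fisher (2017) asked for a general theory of the stability of cross-validation, covering dependent data and guiding the choice of $K$. Their $(\beta,\varpi)$-stability compares training and test errors uniformly over a model class, so their bounds contain its Rademacher complexity. But cross-validation is most needed when no useful complexity bound exists. We therefore place no restriction on the algorithm. The training error is then uninformative, and we compare the test error with the population risk.

**Definition 1 (Universal one-round and average stability).** Let $(Z_i)_{i\in\mathbb Z}$ be stationary with marginal law $P$. Split $[n]=\{1,\dots,n\}$ into $K\ge2$ folds $S_1,\dots,S_K$ of size $m=n/K\geq 2$. Let $b_q$ be the model fitted on $T_q=[n]\setminus S_q$. For a loss $Q$ with values in $[0,1]$, put
$$\Delta_q=\frac1m\sum_{i\in S_q}Q(b_q,Z_i)-\int Q(b_q,z)\,P(dz),\qquad \Delta=\frac1K\sum_{q=1}^K\Delta_q .$$
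Cross-validation is *universally one-round $(\beta,\varpi)$-stable* if $\Pr(|\Delta_q|\ge\beta)\le\varpi$ for all rounds, algorithms and losses. It is *universally average $(\beta,\varpi)$-stable* if the same holds for $\Delta$.

Taking suprema over algorithms and losses, define
$$e(m,K)=\sup\mathbb E|\Delta|\ \le\ e_1(m,K)=\sup\max_q\mathbb E|\Delta_q| .$$
Average stability eventually holds for every positive $\beta$ and $\varpi$ exactly when $e\to0$, and one-round stability exactly when $e_1\to0$. For independent data, $e_1\le 1/(2\sqrt m)$. See Blum et al. (1999) and Nachum et al. (2025) for finer results in that case.

### 1.1 Classical results for dependent data

The usual measure of dependence is the following. Throughout, the distance between two laws is $\sup_A|\mu(A)-\nu(A)|$.

**Definition 2 ($\beta$-mixing).** The coefficient $\beta_g$ is the distance between the joint law of $\big((Z_i)_{i\le0},(Z_i)_{i\ge g}\big)$ and the product of its two marginals. The process is $\beta$-mixing if $\beta_g\to0$.

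One line of work restricts the model class and proves uniform bounds under mixing (Yu, 1994; Mohri and Rostamizadeh, 2009; Deb and Mukherjee, 2024). A second separates the test points from the training points in time (Burman et al., 1994; Racine, 2000; Li, 2026). A third shows that ordinary cross-validation works for particular procedures, such as kernel density estimates (Hart and Vieu, 1990) and autoregressions with uncorrelated errors (Bergmeir et al., 2018). Rabinowicz and Rosset (2022) study the bias of cross-validation under correlation. A recent preprint (arXiv:2612.07170) compares blocked and random folds for the majority rule and related empirical risk minimizers.

The closest idea to ours is the whitening-by-windowing principle (Hart, 1996): local smoothers treat dependent data with regular joint densities much as they treat independent data. To our knowledge, no necessary and sufficient condition covering all algorithms was previously available.

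### 1.2 Summary of major ideas

The usual objection to shuffled folds is that the neighbours of a test point lie in the training set. However, the fitted model is one function, and it must serve all test points at once. We show that on ergodic data it can profit from the neighbours only by trapping test points in a set of negligible probability. This leads to three characterizations.

1. **Any stationary series (Theorem 5).** Stability holds uniformly in $K$ if and only if the law of large numbers holds and a certain singular mass is zero.
2. **A $\beta$-mixing series and fixed $K$ (Theorem 9).** We find the exact limiting error of shuffled cross-validation. It is zero if and only if joint densities exist.
3. **Laws that change with $n$ (Theorem 12).** Shuffled cross-validation is stable for all permutation-invariant algorithms if and only if each $k$-point density is $o(n^{k-1})$ in probability.

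The third is the main result. A test point and its $k-1$ neighbours compete with about $n^{k-1}$ accidental tuples through the same point. When many of these look equally plausible, the neighbours cannot be found.

The proof borrows soft covering (Han and Verdú, 1993), the truncated second moment method for planted structures, and the idea of hiding a record among independent ones (Balle et al., 2019). Unordered samples have been compared with i.i.d. samples in other models by de Bernardini et al. (2018) and Han and Niles-Weed (2024).

Section 2 treats stationary data without mixing, and Section 3 treats $\beta$-mixing data. The appendix proves the hiding lemma.

## 2. Stability of the cross-validated test error in stationary data

### 2.1 Notation and assumptions

**Definition 3 (Folds, algorithms and singular mass).**

1. Folds are *shuffled* if the partition is uniformly random, and *blocked* if they are consecutive intervals.
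2. An algorithm is *symmetric* if it uses only the multiset of training observations. We write $e^{\rm sym}$ and $e_1^{\rm sym}$ for the suprema over such algorithms.
3. For $F\subset\mathbb Z\setminus\{0\}$, let $Z_F=(Z_i)_{i\in F}$ have law $P_F$. Decompose the law of $(Z_F,Z_0)$ into a part with density $\kappa_F$ with respect to $P_F\otimes P$ and a singular part. The *singular mass* $s(F)$ is the mass of the latter. By Fubini's theorem,
$$s(F)=\max\big\{\Pr((Z_F,Z_0)\in A):\ P(A_w)=0\text{ for every }w\big\},\tag{1}$$
where $A_w=\{z:(w,z)\in A\}$. In particular, $s(F)$ increases with $F$.
4. Put $s_g=s(\{i:|i|\ge g\})$ and $s_\infty=\lim_g s_g$.
5. The random set $V_\theta$ contains each nonzero integer independently with probability $\theta$. Put $\sigma(\theta)=\mathbb E\,s(V_\theta)$.

**Assumptions**

**A1.** The process is strictly stationary and takes values in a standard Borel space $\mathcal Z$. The folds are independent of it.

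**A2.** $Q(b_q,z)$ is a measurable function of $z$, the time-stamped training data $(i,Z_i)_{i\in T_q}$, and an independent random seed.

**A3.** For every measurable $C$, $\ n^{-1}\sum_{i\le n}\mathbf 1_C(Z_i)\to P(C)$ in probability.

A1 and A2 are always in force. The algorithm may depend on $n$, $K$ and the law of the process. A3 follows from ergodicity. It is necessary for $e\to0$, as an algorithm that ignores its data shows.

### 2.2 Exact limits for the test errors

Consider a sequence of splits and rounds with $m\to\infty$. Draw $I,I_1,\dots,I_r$ independently and uniformly from $S_q$. A random set $V\subset\mathbb Z\setminus\{0\}$ with a fixed law *covers* the sequence if, for each $r$, it can be coupled with the folds and indices, independently of the data, so that
$$\Pr\big(T_q\cup\{I_1,\dots,I_r\}\subset I+V\big)\to1.\tag{2}$$
We use three cases.

- **(a)** The set $\mathbb Z\setminus\{0\}$ covers any folds.
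- **(b)** For each $g$, the set $\{|i|\ge g\}$ covers blocked folds. The inclusion fails with probability at most $2g(r+1)/m$.
- **(c)** For fixed $K$ and $\theta>1-1/K$, the set $V_\theta$ covers shuffled folds. Given $I$ and $I\notin\{I_1,\dots,I_r\}$, the two sets in (2) induce exchangeable subsets of $[n]\setminus\{I\}$. The second is larger with probability tending to one, so they can be nested.

**Theorem 4 (One-round test error).** *Under A3, if $V$ covers the sequence, then*
$$\limsup_{m\to\infty}\ \sup\,\mathbb E|\Delta_q|\le\mathbb E\,s(V).$$

**Proof.** Fix a refining sequence of finite partitions that generates the $\sigma$-field of $\mathcal Z$. Let $\Pi$ be conditional expectation under $P$ given one of them, $\mathcal P$. Put $f=Q(b_q,\cdot)$ and $u=f-\Pi f$, so that $|u|\le1$ and $\Pi u=0$. With $\bar u=m^{-1}\sum_{i\in S_q}u(Z_i)$,
$$|\Delta_q|\le|\bar u|+\sum_{C\in\mathcal P}\Big|\frac1m\sum_{i\in S_q}\mathbf 1_C(Z_i)-P(C)\Big|.$$
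The last sum does not involve the algorithm. For blocked folds its mean tends to zero by A3. For shuffled folds we also use that each fold frequency is within $m^{-1/2}$ in mean of the full-sample frequency.

Let $\hat u=r^{-1}\sum_{j\le r}u(Z_{I_j})$ and let $\varsigma$ be its sign. Since $|\bar u|-\varsigma\bar u\le2|\hat u-\bar u|$,
$$\mathbb E|\bar u|\le\mathbb E[\varsigma\,u(Z_I)]+2/\sqrt r .$$
Condition on the folds, the indices, the seed and $V$. On the event in (2), we can write $\varsigma u(z)=\phi(Z_{I+V},z)$, where $|\phi|\le1$ and $\Pi\phi(w,\cdot)=0$ for all $w$. By stationarity, the conditional mean of $\varsigma u(Z_I)$ is
$$\mathbb E\phi(Z_V,Z_0)\le s(V)+\int\phi\,\kappa_V\,d(P_V\otimes P)\le s(V)+\|\kappa_V-\Pi\kappa_V\|_1 ,$$
where $\Pi$ acts on the last coordinate. The limit superior in the theorem is thus at most
$$\mathbb Es(V)+\mathbb E\|\kappa_V-\Pi\kappa_V\|_1+2/\sqrt r.$$
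As $\mathcal P$ is refined, the middle term vanishes by martingale convergence and dominated convergence. Finally let $r\to\infty$. ∎

Averaging over the rounds does not improve the worst case.

**Theorem 5 (Average test error).** *Under A3,*
$$\lim_{m\to\infty}\sup_K e(m,K)=\lim_{m\to\infty}\sup_K e_1(m,K)=\begin{cases}s_1&\text{for shuffled folds},\\ s_\infty&\text{for blocked folds}.\end{cases}$$
*Hence the worst-case error of a stationary process tends to zero uniformly in $K$ if and only if A3 holds and the corresponding singular mass is zero.*

**Proof.** The upper bounds follow from Theorem 4 in cases (a) and (b), applied along a worst sequence of $K$ and $q$.

For the lower bounds, fix $m$ and $\epsilon>0$. Take $g=1$ for shuffled folds and $g=m$ for blocked folds. Let $F=\{|j|\ge g\}$ and let $A$ attain (1). Approximate $A$ by a cylinder set under the sum of $P_F\otimes P$ and the law of $(Z_F,Z_0)$. This gives an integer $L$ and a set $A'$, depending only on $z$ and the coordinates in $F'=\{g\le|j|\le L\}$, such that
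$$\Pr((Z_{F'},Z_0)\in A')\ge s_g-\epsilon,\qquad \mathbb E\,P(A'_{Z_{F'}})\le\epsilon/m .$$

Call $i\in S_q$ *usable* if $i+F'\subset T_q$. Let $b_q$ be the union of the sets $A'_{Z_{i+F'}}$ over usable $i$, and take $Q(b,z)=\mathbf 1(z\notin b)$. Then $\mathbb EP(b_q)\le\epsilon$, while each usable observation lies in $b_q$ with probability at least $s_g-\epsilon$. As $K\to\infty$, the expected fraction of usable indices in $[n]$ tends to one. So $\liminf_K(-\mathbb E\Delta)\ge s_g-2\epsilon$. For blocked folds, note that $s_m\ge s_\infty$. ∎

For Gaussian series the conditions become the classical interpolation criteria of Kolmogorov and Yaglom (see Rozanov, 1967).

**Corollary 6 (Gaussian series).** *Let the process be real, Gaussian, ergodic and nonconstant. Let $\varphi$ be the density of the absolutely continuous part of its spectral measure.*

1. *For shuffled folds, the limit in Theorem 5 is $0$ if $\int1/\varphi<\infty$, and is $1$ otherwise.*
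2. *For blocked folds, it is $0$ if $\int|\psi|^2/\varphi<\infty$ for some nonzero trigonometric polynomial $\psi$, and is $1$ otherwise.*

**Proof.** We have $s_g=1$ if $Z_0$ lies in the closed span of $\{Z_i:|i|\ge g\}$, and $s_g=0$ otherwise. Let $\mu$ be the spectral measure. A function $v\in L^2(\mu)$ is orthogonal to that span exactly when $v\,d\mu=\psi\,d\lambda$ for a trigonometric polynomial $\psi$ of degree less than $g$. Its squared norm is then $\int|\psi|^2/\varphi$, and it is correlated with $Z_0$ exactly when $\psi$ has a nonzero constant term. Every nonzero $\psi$ has such a term after multiplication by a suitable $e^{ij\lambda}$. ∎

Long-memory fractional Gaussian noise, which is not $\beta$-mixing, satisfies both conditions. For fixed $K$, a one-sided condition is enough. Write $\mathsf I$ for mutual information.

**Corollary 7 (Finite information rate).** *If A3 holds and $h=\mathsf I(Z_0;Z_{-1},Z_{-2},\dots)<\infty$, then $e_1(m,K)\to0$ for shuffled folds and every fixed $K$.*

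**Proof.** The relative entropy of the law of $Z_{[n]}$ with respect to $P^n$ is at most $nh$. Expand it by the chain rule, ordering the sites by independent uniform labels. Each site farther than $L$ from the ends contributes on average at least $\int_0^1\mathbb E\,\mathsf I(Z_0;Z_{V_\theta\cap[-L,L]})\,d\theta$. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\int_0^1\mathbb E\,\mathsf I(Z_0;Z_{V_\theta})\,d\theta\le h.$$
The integrand is nondecreasing, so it is finite for all $\theta<1$. Finite mutual information excludes a singular part, so $\sigma(\theta)=0$. Apply Theorem 4 in case (c). ∎

## 3. Stability of the cross-validated test error in the $\beta$-mixing case

For $Y$ with law $P$, let $\operatorname{dep}(Y;W)$ be the distance between the law of $(W,Y)$ and the product of its marginals. It does not increase when $W$ is replaced by a function of $W$. It is at most twice the distance from the law of $(W,Y)$ to any product $\lambda\otimes P$. We use two known facts.

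**Lemma 8 (Yu, 1994; Berbee, 1979).**

1. *Take $r$ groups of observations from time intervals at mutual distance at least $g$. Their joint law is within $(r-1)\beta_g$ of the product of their laws.*
2. *If $Y_1,\dots,Y_M$ each have law $P$, then on an enlarged space there are i.i.d. $Y_1^*,\dots,Y_M^*$ with law $P$ such that $\Pr(Y_j^*\ne Y_j)=\operatorname{dep}(Y_j;Y_1,\dots,Y_{j-1})$.*

Applying part 1 to three groups and then to the outer two shows that an interval of observations is within $3\beta_g$ of being independent of everything at distance at least $g$. Hence $s_g\le3\beta_g$, and blocked folds are always stable under $\beta$-mixing. **From now on the folds are shuffled.**

**Theorem 9 (Fixed process, fixed $K$).** *For a $\beta$-mixing process, each of $e$, $e_1$, $e^{\rm sym}$ and $e_1^{\rm sym}$ converges to $\sigma(1-1/K)$ as $m\to\infty$. This limit is nondecreasing in $K$. It is zero if and only if the law of $(Z_1,\dots,Z_k)$ is absolutely continuous with respect to $P^k$ for every $k$.*

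**Proof.** Let $\sigma_L(\theta)=\mathbb Es(V_\theta\cap[-L,L])$, a polynomial in $\theta$. Suppose $F$ misses $g$ consecutive sites in each of $[-L,-1]$ and $[1,L]$. The observations between these two runs are within $3\beta_g$ of being independent of those beyond them. By (1),
$$s(F\cap[-L,L])\le s(F)\le s(F\cap[-L,L])+3\beta_g .$$
It follows that $\sigma_L\to\sigma$ uniformly on compact subsets of $[0,1)$. So $\sigma$ is continuous there. Mixing implies A3, and Theorem 4 in case (c) gives the upper bound.

For each finite $F$, let $A^F$ attain (1). Let $b_q$ be the union of the sets $A^F_w$ over all finite $F$ and all $|F|$-tuples $w$ of training observations. This algorithm is symmetric, and $P(b_q)=0$. The pattern of training sites within distance $L$ of a random test index converges in law to $V_{1-1/K}\cap[-L,L]$. With $Q(b,z)=\mathbf 1(z\notin b)$ we therefore get $\liminf(-\mathbb E\Delta)\ge\sigma_L(1-1/K)$ for every $L$.

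Monotonicity in $K$ follows from that of $s$. The limit is zero exactly when $s(F)=0$ for all finite $F$. By stationarity and induction on $k$, this is the stated absolute continuity. ∎

Two examples show the role of $K$.

- Let $Z_t=(Y_{t-\ell},\dots,Y_t)$ be the lagged rows of a stationary Gaussian autoregression. For finite $F$, we have $s(F)=1$ if $F$ meets $[-\ell,\ell]$ and $s(F)=0$ otherwise. The limiting worst-case error is exactly $1-K^{-2\ell}$.
- Let $Z_t=\varepsilon_t-\varepsilon_{t-1}$ with Gaussian white noise. The error tends to zero for each fixed $K$. By Corollary 6, its supremum over $K$ tends to one.

Theorem 9 does not say how large $n$ must be. To find out, we let the law vary with $n$. For finite $F\subset\mathbb Z$, let $p_F$ be the density of the absolutely continuous part of the law of $Z_F$ with respect to the product measure $P^F$. Set $p_F=\infty$ on a null set carrying the singular part, and $p_F=1$ when $|F|=1$.

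Let $X_1,\dots,X_n$ be the sample in uniformly random order, and put
$$\delta_t=\operatorname{dep}(X_{t+1};X_1,\dots,X_t).$$
By exchangeability, $\delta_t$ is nondecreasing in $t$.

**Lemma 10.** *With $t=n-m$, we have $\ \delta_t\le e^{\rm sym}\le e_1^{\rm sym}\le\sqrt{1/m+\delta_{t+1}}$.*

**Proof.** Take $X_1,\dots,X_t$ as the training sample. Average the indicator of a set attaining $\delta_t$ over permutations of its first $t$ arguments. This defines a symmetric algorithm and loss with $|\mathbb E\Delta|=\delta_t$.

For the last inequality, let $u=Q(b_1,\cdot)-\int Q(b_1,z)P(dz)$. Then $\mathbb E\Delta_1^2\le1/m+|\mathbb E\,u(X_{t+1})u(X_{t+2})|$. Given the seed and $X_1,\dots,X_{t+1}$, the function $z\mapsto u(X_{t+1})u(z)$ has $P$-mean zero and oscillation at most one. So the last term is at most $\delta_{t+1}$. ∎

The next lemma hides the neighbours of a test point among nearly independent observations. Its error contains $k\delta$ rather than $M\delta$, which is why we need no rate of mixing. It is proved in the appendix.

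**Lemma 11 (Hiding).** *Let $\zeta=(\zeta_0,\dots,\zeta_k)$ have marginals $P$, and define the densities $p_G$ of its subvectors as above. Let $W_1,\dots,W_k$ be vectors with entries in $\mathcal Z$, independent of each other and of $\zeta$. Suppose each $W_a$ has $M$ designated entries $Y_{a,1},\dots,Y_{a,M}$ with law $P$ such that*
$$\operatorname{dep}(Y_{a,j};\text{all other entries of }W_a)\le\delta .$$
*For $\eta>0$, let $\xi$ be the probability that $p_G(\zeta_G)>(\eta M)^{|G|-1}$ for some $G\ni0$ with $|G|\ge2$. Let $\mathcal M$ be the multiset consisting of $\zeta_1,\dots,\zeta_k$ and all entries of $W_1,\dots,W_k$. Then the law of $(\mathcal M,\zeta_0)$ is within*
$$3k\delta+\xi+\sqrt{(1+\eta)^k-1}$$
*of a product law $\lambda\otimes P$.*

**Theorem 12 (Critical sample size).** *For $d=1,2,\dots$, let $Z^{(d)}$ be a stationary process with its own state space and marginal law. Assume $\sup_d\beta_g^{(d)}\to0$ as $g\to\infty$. Fix $K\ge2$ and let $n=n_d\to\infty$. The following are equivalent as $d\to\infty$.*

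1. $e^{\rm sym}\to0$.
2. $e_1^{\rm sym}\to0$.
3. *For every finite $F\subset\mathbb Z$ with $|F|\ge2$,*
$$\frac{p_F(Z_F)}{n^{|F|-1}}\to0\quad\text{in probability.}$$

**Proof.** We omit the index $d$. Clearly 2 implies 1.

***3 implies 2.*** Put $\theta=1-1/(2K)$. Draw $I$ uniformly from $[n]$, and let $T$ contain each site of $[n]\setminus\{I\}$ independently with probability $\theta$. Write $\{Z_T\}$ for the multiset of these observations. Since $|T|\ge n-m+1$ with probability tending to one,
$$\delta_{n-m+1}-o(1)\le\mathbb E\,\delta_{|T|}=\operatorname{dep}(Z_I;\{Z_T\}).\tag{3}$$
Revealing $(I,T)$ can only increase the right side. So we may bound it for fixed $(I,T)$ and then average.

Take positive integers $g,g',L$ and $\eta>0$. Put
$$\gamma=\theta(2K)^{-2g'},\qquad M=\Big\lfloor\frac{(n-1)\gamma}{4L}\Big\rfloor-1,$$
and suppose $M\ge1$. Call a site of $T$ *isolated* if no other site of $T$ is within distance $g'$. We discard two events.

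- The first is that, on one side of $I$, no run of $g$ sites outside $T$ lies within distance $L$. Its probability is at most $2\exp(-\lfloor L/g\rfloor(2K)^{-g})$.
- The second is that there are fewer than $2L(M+1)$ isolated sites. Their number has mean at least $(n-1)\gamma$ and variance at most $4g'+1$ times its mean. By Chebyshev's inequality, this event has probability at most $5g'/M$.

Outside these events, choose such a run on each side of $I$. Let $F_0$ be the set of sites of $T$ between the two runs, and let $k=|F_0|\le2L$. The vector $\zeta=(Z_I,Z_{F_0})$ is within $3\beta_g$ of being independent of $Z_{T\setminus F_0}$. If $k=0$, this is all we need.

Otherwise, cut $T\setminus F_0$ immediately after its $M$th, $2M$th, ..., $(k-1)M$th isolated sites. This gives $k$ groups of observations $W_1,\dots,W_k$, each with at least $M$ isolated sites. By Lemma 8, the groups are within $k\beta_{g'}$ of being independent, and each isolated entry satisfies the hypothesis of Lemma 11 with $\delta=3\beta_{g'}$. Apply that lemma to independent copies of $\zeta,W_1,\dots,W_k$ and add the errors:
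$$\mathbb E\,\delta_{|T|}\le2e^{-\lfloor L/g\rfloor(2K)^{-g}}+\frac{5g'}M+6\beta_g+40L\beta_{g'}+2\bar\xi+2\sqrt{e^{2L\eta}-1},\tag{4}$$
where
$$\bar\xi=\sum_{0\in G\subset[-L,L],\ |G|\ge2}\Pr\big(p_G(Z_G)>(\eta M)^{|G|-1}\big).$$

Choose $g$ large, then $L$ large, then $g'$ large and $\eta$ small, all independent of $d$. Then $M$ is asymptotically proportional to $n$, so $\bar\xi\to0$ by condition 3. Thus the limit superior of (4) can be made arbitrarily small. Now (3) and Lemma 10 give condition 2.

***1 implies 3.*** We show that a thinned sample is almost i.i.d., and that a failure of condition 3 would put too many tuples of a certain kind into it.

*Step 1: coupling.* Couple $X_1,\dots,X_n$ with an i.i.d. sample $Y^*$ by Lemma 8. Let $\nu\sim\operatorname{Bin}(n,1/4)$ be independent of both, and now let $T$ be the set of time indices of $X_1,\dots,X_\nu$. It contains each site independently with probability $1/4$, independently of the data. Let $\mathcal C\subset T$ consist of the indices at which the coupling succeeds. By Lemma 10,
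$$\mathbb E|T\setminus\mathcal C|\le n\delta_{n-m}+n\Pr(\nu>n/2)=o(n).$$

Fix $F$ with $|F|=k\ge2$. For a set $B\subset\mathcal Z^F$, which may depend on $d$, put $\alpha=P^F(B)$. A *$B$-tuple* is an ordered tuple of $k$ distinct indices whose values form a point of $B$. Let $N$ count the $B$-tuples in $\mathcal C$, and let $N_0$ count those that are translates of $F$. Every $B$-tuple in $\mathcal C$ gives one in $Y^*_1,\dots,Y^*_\nu$, and each index lies in $k$ translates of $F$. Therefore
$$\mathbb EN\le(n/4)^k\alpha,\qquad \mathbb EN_0\ge4^{-k}n\Pr(Z_F\in B)-o(n).\tag{5}$$
This step uses no mixing.

*Step 2: the choice of $B$.* Suppose condition 3 fails, and take a failing $F$ of least size. Along a subsequence, $\Pr(p_F(Z_F)>\epsilon n^{k-1})\ge2\epsilon$ for some $\epsilon\in(0,1)$. Let
$$B=\big\{x:\ p_F(x)>\epsilon n^{k-1},\ \ p_G(x_G)\le n^{|G|-1}\text{ for all }\emptyset\ne G\subsetneq F\big\}.$$
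By minimality, $\Pr(Z_F\in B)\ge\epsilon$ eventually. Since $\int p_F\,dP^{F\setminus G}\le p_G$ almost everywhere, Markov's inequality bounds the sections of $B$:
$$P^{F\setminus G}(B_{x_G})\le n^{|G|-k}/\epsilon\quad\text{for }P^G\text{-almost all }x_G,\qquad\emptyset\ne G\subset F.\tag{6}$$
The case $G=F$ is trivial. In particular, $\alpha\le n^{1-k}/\epsilon$.

Fix an integer $R>k^2/\epsilon^2$. In an i.i.d. sample of size $Rn$, the number of $B$-tuples through a given entry has bounded second moment. Indeed, its mean is at most $k(Rn)^{k-1}\alpha=O(1)$. Given the values of one tuple, (6) shows that the expected number of $B$-tuples meeting it is also $O(1)$. The Cauchy–Schwarz inequality now gives:

$(*)$ In an i.i.d. sample of size $Rn$, any random set of entries of expected size $o(n)$ meets an expected number $o(n)$ of $B$-tuples.

*Step 3: counting accidental tuples.* Choose $R$ intervals $J_1,\dots,J_R\subset[n]$ of common length $\ell=(1-o(1))n/R$, separated by at least $\sqrt n$. Let $D_r=(T\cap J_r,Z_{T\cap J_r})$. By uniform mixing, the $D_r$ agree with independent copies $D_r'$ outside an event $E$ of probability $o(1)$.

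Using fresh randomness for each $r$, attach to $D_r'$ a set $\mathcal C_r$, a sample $Y^{*r}$, and a matching of $\mathcal C_r$ into that sample. Draw them from the conditional law, given $D_r$, of $\mathcal C\cap J_r$, $Y^*$ and their matching. These objects are independent across $r$. The samples $Y^{*r}$ together form an i.i.d. sample of size $Rn$.

Let $N'$ count the $B$-tuples whose indices come from $k$ different sets $\mathcal C_r$. The values indexed by $\mathcal C_r$ have mean measure $(\ell/4)P-\lambda_r$, where $0\le\lambda_r\le(\ell/4)P$ and $\lambda_r$ has mass $o(n)$. Independence and (6) with $|G|=1$ give
$$\mathbb EN'\ge R(R-1)\cdots(R-k+1)(\ell/4)^k\alpha-o(n)\ge(1-k^2/R)(n/4)^k\alpha-o(n).$$

Call an index of $\bigcup_r\mathcal C_r$ *lost* if $E$ occurs or if the index is not in $\mathcal C$. The expected number of lost indices is $o(n)$. By $(*)$, deleting the tuples that contain one changes $\mathbb EN'$ by $o(n)$. The remaining tuples are counted by $N$. They are not translates of $F$, because their indices are far apart. Hence $\mathbb EN\ge\mathbb EN_0+\mathbb EN'-o(n)$, and (5) yields
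$$\epsilon\,4^{-k}n\le\frac{k^2}R(n/4)^k\alpha+o(n)\le\frac{k^2}{R\epsilon}\,4^{-k}n+o(n).$$
This contradicts the choice of $R$. ∎

Condition 3 does not involve $K$. Inequality (4) also allows the mixing time to grow slowly, as it does in the following high-dimensional model.

**Corollary 13 (The information threshold).** *Let $Z^{(d)}$ consist of $d$ independent copies of a centred, unit-variance Gaussian series with geometrically decreasing $\beta_g$, for example a stationary ARMA series. Let $e^{-2h}>0$ be its one-step prediction variance. Fix $K$ and let $n,d\to\infty$.*

1. *If $\liminf d^{-1}\log n>h$, then $e_1^{\rm sym}\to0$.*
2. *If $\limsup d^{-1}\log n<h$, then $\liminf e^{\rm sym}>0$.*

**Proof.** Let $\Sigma_G$ be the covariance matrix of one coordinate on $G$, and put $h_G=-\frac12\log\det\Sigma_G$. Write the determinant as a product of prediction variances. This shows that $h_G\le(|G|-1)h$, and that $h_G/(|G|-1)\to h$ along growing intervals.

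For part 1, a Gaussian integral gives, for small $\lambda>0$,
$$\mathbb E\,p_G(Z_G)^\lambda=e^{\lambda dh_G}\det\big(\mathrm{Id}+\lambda(\mathrm{Id}-\Sigma_G)\big)^{-d/2}\le e^{\lambda dh_G+C\lambda^2d|G|}.$$
Here we used $\operatorname{tr}(\mathrm{Id}-\Sigma_G)=0$, and the bound on $\|\Sigma_G\|$ that follows from summable covariances. So for each $\epsilon>0$ there is $c>0$ such that, for all $G$ with $|G|\ge2$,
$$\Pr\big(p_G(Z_G)>e^{d(h+\epsilon)(|G|-1)}\big)\le e^{-cd(|G|-1)}.$$

The mixing coefficients of $Z^{(d)}$ are at most $d$ times those of one coordinate. In (4), take
$$g=\lceil C_1\log d\rceil,\qquad L=gd(2K)^g,\qquad g'=\lceil C_2\log d\rceil,\qquad\eta=1/(Ld),$$
with $C_1$ and then $C_2$ large. Both $L$ and $n/(\eta M)$ are at most polynomial in $d$. Thus $\eta M\ge e^{d(h+\epsilon)}$ eventually, for some $\epsilon>0$, and $\bar\xi\le\sum_{j\ge1}(2Le^{-cd})^j\to0$. The other terms of (4) also vanish. Conclude by (3) and Lemma 10.

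For part 2, choose an interval $F$ of size $k$ with $h_F>(k-1)\limsup d^{-1}\log n$. By the law of large numbers, $d^{-1}\log p_F(Z_F)\to h_F$ in probability. Hence $B=\{p_F>d\,n^{k-1}\}$ satisfies $\Pr(Z_F\in B)\to1$ and $\alpha\le n^{1-k}/d$. If $e^{\rm sym}\to0$ along a subsequence, this contradicts (5), since $N_0\le N$. ∎

For AR(1) coordinates with correlation $\rho$, the critical sample size is $(1-\rho^2)^{-d/2}e^{o(d)}$.

Our last result is an explicit bound with the independent-data rate, up to a logarithm. Its proof adapts the sequential entropy argument of Radhakrishnan (1997).

**Theorem 14 (A finite-sample bound).** *Suppose that, given $Z_1,\dots,Z_i$, the observation $Z_{i+1}$ has density $f_i(\cdot)$ with respect to $P$. Put*
$$\Gamma=\max_{1\le i<n}\sum_{j=i+1}^n\big(\mathbb Ef_i(Z_j)-1\big)_+ .$$
*Then, for every $K$ and every symmetric algorithm,*
$$\mathbb E\Delta^2\le\mathbb E\Delta_1^2\le\frac Kn\big(1+\Gamma\log(en)\big).$$
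*If all $f_i\le\bar f$ for a constant $\bar f$, then $\Gamma\le\bar f\sum_{g<n}\beta_g$.*

**Proof.** Reorder an i.i.d. sample as follows. Choose the first point uniformly. After $i$ choices, choose among the remaining points with probabilities proportional to $f_i$, computed from the points already chosen. If all weights vanish, choose uniformly.

Let $\mu'$ be the law of the result and $\mu$ the law of $Z_{[n]}$. Where the density $\prod_if_i(z_{i+1})$ of $\mu$ is positive, the density of $\mu'$ is
$$\prod_{i=1}^{n-1}\frac{f_i(z_{i+1})}{(n-i)^{-1}\sum_{j>i}f_i(z_j)}.$$
By Jensen's inequality,
$$\mathrm{KL}(\mu\,\|\,\mu')=\sum_{i=1}^{n-1}\mathbb E\log\frac{\sum_{j>i}f_i(Z_j)}{n-i}\le\sum_{i=1}^{n-1}\frac\Gamma{n-i}\le\Gamma\log(en).$$
Shuffling sends $\mu'$ to $P^n$ and $\mu$ to the law of $(X_1,\dots,X_n)$. So the same bound holds for the relative entropy of the shuffled sample with respect to $P^n$.

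For a symmetric algorithm, $\Delta_1$ is a function of the shuffled sample and the seed. Under $P^n$ it is sub-Gaussian with variance proxy $1/(4m)$, so $e^{m\Delta_1^2}$ has mean at most $\sqrt2$. The Donsker–Varadhan inequality gives $m\,\mathbb E\Delta_1^2\le\Gamma\log(en)+\log\sqrt2$. The bound for $\Delta$ follows by convexity.

Finally, $f_i(Z_j)$ would have mean one if $Z_j$ were independent of $Z_1,\dots,Z_i$. Hence $\mathbb Ef_i(Z_j)-1\le\bar f\beta_{j-i}$. ∎

By Chebyshev's inequality, every symmetric algorithm is then one-round and average $(\beta,\varpi)$-stable with $\beta=\sqrt{K(1+\Gamma\log(en))/(n\varpi)}$.

## 4. Conclusion

The validity of cross-validation on ergodic data depends on how precisely the training observations locate a test observation. Shuffled folds tolerate long memory. They can fail under very short memory if the rows overlap or if the dimension is large compared with $\log n$.

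For $\beta$-mixing data, changing from one fixed number of shuffled folds to another cannot restore validity. When validity fails for a fixed process, the limiting worst-case error $\sigma(1-1/K)$ is smallest at $K=2$, and blocked folds remove it altogether.

The results have three limits. The target is the average risk of the $K$ fitted models, and passing to a model refitted on all the data needs an assumption on the algorithm. The converse statements range over all algorithms and bounded losses, so a particular procedure may work when our conditions fail. Finally, for fixed $K$ and a process that is not mixing, we have only the upper bound of Theorem 4.

## Appendix A. Proof of the hiding lemma

Choose $J_1,\dots,J_k$ independently and uniformly from $[M]$. Let $W_a'$ be $W_a$ with the entry $Y_{a,J_a}$ replaced by $\zeta_a$. The multiset $\mathcal M$ is a function of $W'=(W'_1,\dots,W'_k)$ and the $k$ displaced entries. At a cost of $k\delta$, we may replace the displaced entries by fresh draws from $P$. It therefore suffices to show that the law of $(\zeta_0,W')$ is within
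$$2k\delta+\xi+\sqrt{(1+\eta)^k-1}$$
of the law of $(Z,W)$, where $Z\sim P$ is independent of $W=(W_1,\dots,W_k)$.

*Weights.* Let $\mu_a$ be the law of $W_a$. Let $\mu_{a,j}$ be its law after $Y_{a,j}$ is replaced by a fresh draw from $P$. Put
$$u_{a,j}=\frac{d(\mu_a\wedge\mu_{a,j})}{d\mu_a},$$
so that $0\le u_{a,j}\le1$ and $\mathbb Eu_{a,j}(W_a)\ge1-\delta$.

By Lemma 8, applied independently for each $a$, there are i.i.d. variables $Y^*_{a,j}$, independent of $Z$, with $\Pr(Y^*_{a,j}\ne Y_{a,j})\le\delta$. Define
$$\omega_{a,j}=\min\big\{u_{a,j}(W_a),\ \Pr(Y^*_{a,j}=Y_{a,j}\mid W_a)\big\}.$$
Then $\mathbb E\omega_{a,j}\ge1-2\delta$.

*A lower bound on the likelihood ratio.* Let $\tilde p$ be $p_{\{0,\dots,k\}}$ restricted to the set where $p_G\le(\eta M)^{|G|-1}$ for all $G\ni0$ with $|G|\ge2$. Its integral is $1-\xi$. For $\mathbf j\in[M]^k$, write $Y_{\mathbf j}=(Y_{1,j_1},\dots,Y_{k,j_k})$.

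Given $(J_1,\dots,J_k)=\mathbf j$, the law of $(\zeta_0,W')$ dominates the measure with density $\tilde p(z,y_{\mathbf j})$ with respect to $P\otimes\bigotimes_a\mu_{a,j_a}$. Also $\mu_{a,j}\ge\omega_{a,j}\,\mu_a$. So the law of $(\zeta_0,W')$ dominates the law of $(Z,W)$ multiplied by
$$H=M^{-k}\sum_{\mathbf j}\tilde p(Z,Y_{\mathbf j})\prod_{a=1}^k\omega_{a,j_a}.$$
The distance between the two laws is consequently at most
$$1-\mathbb E\min(H,1)=(1-\mathbb EH)+\mathbb E(H-1)_+ .\tag{7}$$

*The first term.* Let $\bar\omega_{a,j}(x)=\mathbb E[\omega_{a,j}\mid Y_{a,j}=x]$. The $W_a$ are independent, and every one-dimensional marginal of $\tilde p$ is at most one. Hence each summand of $H$ has mean
$$\int\tilde p(x)\prod_a\bar\omega_{a,j_a}(x_a)\,dP^{k+1}\ \ge\ 1-\xi-\sum_a\int(1-\bar\omega_{a,j_a})\,dP\ \ge\ 1-\xi-2k\delta .$$
Thus $1-\mathbb EH\le\xi+2k\delta$.

*The second term.* Let $U=M^{-k}\sum_{\mathbf j}\tilde p(Z,Y^*_{\mathbf j})$. The definition of the weights gives $H\le\mathbb E[U\mid Z,W]$. Since $\mathbb E[U\mid Z]\le1$, Jensen's inequality gives
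$$\mathbb E(H-1)_+\le\mathbb E(U-1)_+\le\sqrt{\mathbb E\operatorname{Var}(U\mid Z)}.$$

Two independent uniform index vectors agree exactly on a given $A\subset[k]$ with probability at most $M^{-|A|}$. If $A$ is empty, the corresponding terms of $U$ are independent given $Z$. Otherwise their product has mean $\int\tilde p_{A\cup\{0\}}^2\,dP^{|A|+1}$, where $\tilde p_G$ is the marginal of $\tilde p$ on $G$. This marginal is at most $p_G$, vanishes where $p_G>(\eta M)^{|G|-1}$, and has integral at most one. The mean of the product is therefore at most $(\eta M)^{|A|}$, and
$$\mathbb E\operatorname{Var}(U\mid Z)\le\sum_{\emptyset\ne A\subset[k]}\eta^{|A|}=(1+\eta)^k-1 .$$
Substituting both estimates into (7) proves the lemma. ∎
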